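# A SHORT PROOF OF THE LI–NG CONVERGENCE THEOREM FOR THE GAUSS–NEWTON METHOD IN CONVEX COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that the Gauss–Newton sequence for a convex composite function $h\circ F$ is majorized by a scalar Newton sequence and converges to a minimizer. Their theorem assumes that the initial point is quasi-regular, that $F'$ satisfies an $L$-average Lipschitz condition with $L$ positive and increasing, and that the initial residual is small in terms of these data and of the bound on the steps. We give a short self-contained proof of the full theorem. All that is needed about the scalar sequence follows from comparing one area with a triangle and a rectangle, and the rest is an induction on a single ratio. The monotonicity of the Newton correction, on which the earlier proofs rely, is not used, and $L$ need not be continuous.

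**Key words.** Gauss–Newton method, convex composite optimization, majorizing function, quasi-regular point, semilocal convergence

**AMS subject classifications.** Primary, 65H10; Secondary, 47J15, 90C30

**1. Introduction.** We consider the problem

$$
\min_{x\in\mathbb R^v} h(F(x)), \tag{1.1}
$$

in which $F:\mathbb R^v\to\mathbb R^m$ is Fréchet differentiable and $h:\mathbb R^m\to\mathbb R$ is convex with $C:=\operatorname{argmin}h\neq\emptyset$. Both spaces carry arbitrary norms. Every solution of the inclusion

$$
F(x)\in C \tag{1.2}
$$

solves (1.1). The following method for finding one was studied by Burke and Ferris [1], by Li and Wang [7], and by Li and Ng [6].

ALGORITHM A $(\eta,\Delta,x_0)$. Fix $\eta\in[1,+\infty)$, $\Delta\in(0,+\infty]$, and $x_0\in\mathbb R^v$, and put

$$
D_\Delta(x):=\operatorname{argmin}\{h(F(x)+F'(x)d):\ \|d\|\le\Delta\}.
$$

Given $x_n$, let $x_{n+1}=x_n+d_n$, where $d_n$ is any vector with

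$$
d_n\in D_\Delta(x_n)\quad\text{and}\quad \|d_n\|\le\eta\operatorname{dist}(0,D_\Delta(x_n)). \tag{1.3}
$$

The method is usually stopped when $0\in D_\Delta(x_n)$. In that case (1.3) forces $d_n=0$, so we regard a stopped run as an eventually constant sequence.

The main theorem of Li and Ng [6, Theorem 4.1] compares $\{x_n\}$, in the manner of Kantorovich [5], with the Newton sequence $\{t_n\}$ of a majorizing function $\phi$ due to Wang [8]. Its hypotheses are quasi regularity of $x_0$, an $L$-average Lipschitz condition on $F'$, and a smallness condition on the first scalar step $\xi=t_1$. They are stated in full in section 4.

The proof in [6] quotes the basic properties of $\phi$ and $\{t_n\}$, and also a monotonicity lemma for integral means of $L$ [6, Lemmas 2.1 and 2.3]. To keep the steps within the bound $\Delta$, it shows that the Newton correction $-\phi/\phi'$ is decreasing [6, Lemma 2.4]. That argument differentiates $\phi$ three times and uses the absolute continuity of $L$. The simplest earlier proof known to us is that of Ferreira, Gonçalves, and Oliveira [3], who adapt the technique of Ferreira and Svaiter [4]. They construct a family of regions that the Gauss–Newton multifunction maps into one another. They too prove and use the monotonicity of the Newton correction [3, Propositions 9 and 13], for a twice differentiable majorant.

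Our proof is shorter for two reasons.

First, the monotonicity of the Newton correction is unnecessary. The number $\phi(t)$ is the area under the concave function $-\phi'$ between $t$ and the first zero $r^*$ of $\phi$. This area lies between those of a triangle and a rectangle. The comparison shows at once that $\{t_n\}$ is well defined, that it increases to $r^*$, and that $r^*\le2\xi$. The first step has length $\xi$, so *all the later steps together* have length at most $\xi$, and the bound $\Delta\ge\xi$ is respected.

Second, we run through the segment $[x_{n-1},x_n]$ during the time interval $[t_{n-1},t_n]$. If $\theta_{n-1}$ is the resulting speed, the step estimates of the theorem say that $\theta_0\le1$ and $\theta_n\le\theta_{n-1}^2$. One factor $\theta_{n-1}$ comes from a change of variable and the other from the chain rule. No lemma on integral means and no invariant regions are needed.

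Comparison with a scalar Newton sequence is classical, and the two inequalities behind our argument are also known. The triangle estimate is equivalent to $r^*-t_{n+1}\le\frac12(r^*-t_n)$, which serves in [3, Proposition 7] and [4] to give a rate of convergence. The remainder estimate (4.12) appears in other forms in [6, (4.19)–(4.20)], [3, Lemma 3], and [2, Lemma 13]. What we add is the observation that the first inequality already controls the constraint $\|d\|\le\Delta$, together with the resulting short route to the theorem. Everything used from these papers is proved below.

Section 2 treats the scalar sequence and section 3 the linearized subproblem. The theorem is proved in section 4, and the rates of convergence are derived in section 5.

**2. Preliminaries.** We write $\mathbf B(x,r)$ for an open ball, and "increasing" means nondecreasing. Let $L$ be a positive increasing function on $[0,+\infty)$, and let $\alpha,\xi>0$. Define $r_\alpha$, $b_\alpha$, and $\phi$ by

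$$
\alpha\int_0^{r_\alpha}L(u)\,du=1,\qquad b_\alpha=\alpha\int_0^{r_\alpha}L(u)u\,du, \tag{2.1}
$$

$$
\phi(t)=\xi-t+\alpha\int_0^tL(u)(t-u)\,du\qquad(t\ge0). \tag{2.2}
$$

Put

$$
g(t):=-\phi'(t)=1-\alpha\int_0^tL(u)\,du. \tag{2.3}
$$

Since $L$ is positive and increasing, $g$ is strictly decreasing and concave, with $g(0)=1$ and $g(r_\alpha)=0$. Newton's method for $\phi$ reads

$$
t_0=0,\qquad t_{n+1}=t_n+s_n,\qquad s_n:=\phi(t_n)/g(t_n). \tag{2.4}
$$

In particular $t_1=s_0=\xi$.

LEMMA 2.1. *Suppose that $\xi\le b_\alpha$. Then $\phi$ has a smallest zero $r^*$, and $0<r^*\le\xi r_\alpha/b_\alpha\le r_\alpha$. The sequence $\{t_n\}$ is well defined and increases strictly to $r^*$. For all $n\ge0$,*

$$
r^*-t_{n+1}\le\tfrac12(r^*-t_n)\quad\text{and}\quad s_n\le\xi. \tag{2.5}
$$

*Proof.* The function $\phi$ is convex, with $\phi(0)=\xi>0$ and $\phi(r_\alpha)=\xi-b_\alpha$. For $\lambda=\xi/b_\alpha\le1$ this gives $\phi(\lambda r_\alpha)\le\xi-\lambda b_\alpha=0$, which proves the first assertion.

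Let $0\le t<r^*$. Then $g(t)>g(r^*)\ge0$ and $\phi(t)=\int_t^{r^*}g(u)\,du$. As $g$ is concave and strictly decreasing, this area lies between those of the triangle and the rectangle with base $r^*-t$ and height $g(t)$. Dividing by the height, we get

$$
\tfrac12(r^*-t)\le\frac{\phi(t)}{g(t)}<r^*-t. \tag{2.6}
$$

By induction, $t_n<t_{n+1}<r^*$ and the first inequality in (2.5) holds. Hence $t_n\to r^*$. At $t=0$, (2.6) gives $r^*\le2\xi$. Thus $t_1,t_2,\dots$ all lie in $[\xi,2\xi]$, and so $s_n\le\xi$ for every $n$. $\square$

The next condition is due to Wang [8].

DEFINITION 2.2. *The derivative $F'$ satisfies the $L$-average Lipschitz condition on $\mathbf B(x_0,r)$ if*

$$
\|F'(y)-F'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du \tag{2.7}
$$

*whenever $x,y\in\mathbf B(x_0,r)$ and $\|x-x_0\|+\|y-x\|\le r$.*

Letting $y\to x$ in (2.7) shows that $F'$ is then continuous on this ball.

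**3. Regularities.** The solution set of the linearization of (1.2) at $x$ is

$$
\mathcal D(x):=\{d\in\mathbb R^v:\ F(x)+F'(x)d\in C\}.
$$

Since $h$ is continuous, $C$ and $\mathcal D(x)$ are closed.

DEFINITION 3.1 (see [6]). *The point $x_0$ is quasi-regular for (1.2) if, for some $\mathbf r\in(0,+\infty]$ and some positive increasing function $\beta$ on $[0,\mathbf r)$, every $x\in\mathbf B(x_0,\mathbf r)$ satisfies*

$$
\mathcal D(x)\ne\emptyset\quad\text{and}\quad\operatorname{dist}(0,\mathcal D(x))\le\beta(\|x-x_0\|)\operatorname{dist}(F(x),C). \tag{3.1}
$$

*We then call $(\mathbf r,\beta)$ a quasi-regular pair at $x_0$.*

*Remark* 3.1. Li and Ng work with the supremum $\mathbf r_{x_0}$ of the possible radii, and with the pointwise infimum $\beta_{x_0}$ of the functions $\beta$ that are possible for the radius $\mathbf r_{x_0}$. Monotonicity and (3.1) pass to a pointwise infimum, and their hypothesis $\xi>0$ makes $\beta_{x_0}$ positive. So in their setting $(\mathbf r,\beta_{x_0})$ is a quasi-regular pair for each $0<\mathbf r\le\mathbf r_{x_0}$.

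The following standard observation (cf. [6, Remark 3.1]) links $\mathcal D(x)$ to the algorithm.

LEMMA 3.2. *Suppose that $\mathcal D(x_n)\ne\emptyset$ and $\operatorname{dist}(0,\mathcal D(x_n))\le\Delta$. Then a step $d_n$ satisfying (1.3) exists. Every such step lies in $\mathcal D(x_n)$ and satisfies $\|d_n\|\le\eta\operatorname{dist}(0,\mathcal D(x_n))$.*

*Proof.* Let $\bar d$ be an element of least norm in $\mathcal D(x_n)$. It is feasible for the subproblem and gives the value $\min h$. Hence $\bar d\in D_\Delta(x_n)\subseteq\mathcal D(x_n)$, so both sets are at distance $\|\bar d\|$ from $0$. $\square$

**4. Convergence criterion.** Given a quasi-regular pair $(\mathbf r,\beta)$ at $x_0$, set

$$
\xi:=\eta\beta(0)\operatorname{dist}(F(x_0),C), \tag{4.1}
$$

$$
\alpha_0(\mathbf r):=\sup\left\{\frac{\eta\beta(t)}{1+\eta\beta(t)\int_0^tL(u)\,du}:\ \xi\le t<\mathbf r\right\}, \tag{4.2}
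$$

where $\sup\emptyset=-\infty$. By Remark 3.1, the case $\beta=\beta_{x_0}$ of the next result contains [6, Theorem 4.1], where $L$ is also assumed to be absolutely continuous.

THEOREM 4.1. *Let $\eta\in[1,+\infty)$ and $\Delta\in(0,+\infty]$, and let $L$ be positive and increasing on $[0,+\infty)$. Let $(\mathbf r,\beta)$ be a quasi-regular pair at $x_0$ with $\xi>0$, and let $\alpha>0$ satisfy $\alpha\ge\alpha_0(\mathbf r)$. With the notation of section 2, assume that*

$$
\xi\le\min\{b_\alpha,\Delta\}\quad\text{and}\quad r^*\le\mathbf r, \tag{4.3}
$$

*which holds in particular if*

$$
\xi\le\min\left\{b_\alpha,\ \frac{b_\alpha}{r_\alpha}\mathbf r,\ \Delta\right\}. \tag{4.4}
$$

*Assume also that $F'$ satisfies the $L$-average Lipschitz condition on $\mathbf B(x_0,r^*)$. Then Algorithm A $(\eta,\Delta,x_0)$ is well defined, and every sequence $\{x_n\}$ that it generates converges to a point $x^*$ with $F(x^*)\in C$. Moreover,*

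$$
\|x_n-x_{n-1}\|\le t_n-t_{n-1}\qquad(n\ge1), \tag{4.5}
$$

$$
\|x_{n+1}-x_n\|\le(t_{n+1}-t_n)\left(\frac{\|x_n-x_{n-1}\|}{t_n-t_{n-1}}\right)^2\qquad(n\ge1), \tag{4.6}
$$

$$
F(x_n)+F'(x_n)(x_{n+1}-x_n)\in C\qquad(n\ge0), \tag{4.7}
$$

$$
\|x_n-x^*\|\le r^*-t_n\qquad(n\ge0). \tag{4.8}
$$

*Proof.* Condition (4.4) implies (4.3) because $r^*\le\xi r_\alpha/b_\alpha$. Clearing the denominator in (4.2), we can write the hypothesis $\alpha\ge\alpha_0(\mathbf r)$ as

$$
\eta\beta(t)g(t)\le\alpha\qquad(\xi\le t<\mathbf r). \tag{4.9}
$$

Put $\theta_{-1}:=1$ and $\theta_n:=\|x_{n+1}-x_n\|/s_n$. We show by induction on $n\ge0$ that $x_{n+1}$ exists, that (4.7) holds, and that $\theta_n\le\theta_{n-1}^2\le1$. This will prove (4.5)–(4.7).

Assume the claim for all indices less than $n$, and write $\theta:=\theta_{n-1}\le1$. Summing the steps gives $\|x_k-x_0\|\le t_k<r^*\le\mathbf r$ for $k\le n$. It suffices to prove

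$$
\eta\beta(t_n)\operatorname{dist}(F(x_n),C)\le\theta^2s_n. \tag{4.10}
$$

Indeed, (3.1) and (2.5) then give $\mathcal D(x_n)\neq\emptyset$ and $\eta\operatorname{dist}(0,\mathcal D(x_n))\le\theta^2s_n\le\xi\le\Delta$, and Lemma 3.2 yields the claim for $n$.

For $n=0$, (4.10) is the definition of $\xi$. For $n\ge1$, put

$$
x=x_{n-1},\quad t=t_{n-1},\quad s=s_{n-1},\quad a=\|x-x_0\|\le t,\quad w=(x_n-x)/s,
$$

so that $\|w\|=\theta$. If $0\le\sigma\le s$, then $a+\theta\sigma\le t_n<r^*$, so (2.7) applies. Since $L(a+\theta u)\le L(t+u)$, it gives

$$
\alpha\|F'(x+\sigma w)-F'(x)\|\le\alpha\theta\int_0^\sigma L(a+\theta u)\,du\le\theta\,[g(t)-g(t+\sigma)]. \tag{4.11}
$$

By the induction hypothesis, $F(x)+F'(x)(sw)\in C$. Therefore

$$
\begin{aligned}
\alpha\operatorname{dist}(F(x_n),C)&\le\alpha\left\|\int_0^s[F'(x+\sigma w)-F'(x)]w\,d\sigma\right\|\\
&\le\theta^2\,[\,s\,g(t)-\phi(t)+\phi(t_n)\,]=\theta^2g(t_n)s_n,
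\end{aligned} \tag{4.12}
$$

where the last equality is (2.4) at the indices $n-1$ and $n$. Multiplying by $\eta\beta(t_n)/\alpha$ and using (4.9) at $t_n\in[\xi,\mathbf r)$, we obtain (4.10). This completes the induction.

By (4.5), $\|x_k-x_n\|\le t_k-t_n$ for $k\ge n$. Since $t_k\to r^*$, the sequence converges to some $x^*$ and (4.8) holds. Finally, (4.10) gives $\operatorname{dist}(F(x_n),C)\le s_n/(\eta\beta(0))\to0$. As $F$ is continuous and $C$ is closed, $F(x^*)\in C$. $\square$

*Remark* 4.1. Only the values of $L$ on $[0,r_\alpha]$ enter the argument. It therefore also covers the Smale-type choice $L(u)=2\gamma/(1-\gamma u)^3$ on $[0,1/\gamma)$ that is used in [6, section 5.2].

**5. Rates of convergence.** The rates recorded in [6, Remark 4.1] follow from the same estimates.

COROLLARY 5.1. *Under the assumptions of Theorem 4.1, the following assertions hold:*

(i) *$\|x_n-x^*\|\le2^{1-n}\xi$ for all $n\ge0$.*

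(ii) *If in addition $\xi<b_\alpha$ or $\alpha>\alpha_0(\mathbf r)$, then there are $c>0$ and $q\in(0,1)$ such that $\|x_n-x^*\|\le c\,q^{2^n}$ for all $n\ge0$.*

*Proof.* Assertion (i) follows from (4.8), (2.5), and $r^*\le2\xi$.

Suppose that $\xi<b_\alpha$. Then $r^*<r_\alpha$, so $g(r^*)>0$. With $e_n:=r^*-t_n$, we have

$$
g(r^*)e_{n+1}\le g(t_n)e_{n+1}=\int_{t_n}^{r^*}[g(t_n)-g(u)]\,du\le\tfrac12\alpha L(r^*)e_n^2.
$$

Thus $Me_{n+1}\le(Me_n)^2$ for a constant $M>0$. Since $e_n\to0$, (ii) follows from (4.8).

Suppose instead that $\kappa:=\alpha_0(\mathbf r)/\alpha<1$. Here $\kappa>0$, because $\xi<r^*\le\mathbf r$. For $\xi\le t<\mathbf r$, (4.2) gives

$$
\eta\beta(t)g(t)\le\eta\beta(t)\left(1-\alpha_0(\mathbf r)\int_0^tL(u)\,du\right)\le\kappa\alpha.
$$

Using this in place of (4.9), we get $\theta_n\le\kappa\theta_{n-1}^2$ for $n\ge1$, and hence $\theta_n\le\kappa^{2^n-1}$. Therefore $\|x_n-x^*\|\le\sum_{k\ge n}\theta_ks_k\le\kappa^{2^n-1}r^*$. $\square$

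*Example* 5.1. Assertion (i) cannot be improved in general, as the endpoint case of [6, Example 6.3] shows. Take $v=m=1$, $h(y)=|y|$, $F(x)=(x-\frac12)^2$, $x_0=0$, $\eta=1$, and $\Delta=+\infty$. The assumptions of Theorem 4.1 hold with $L=2$, $\mathbf r=\frac12$, $\beta(t)=1/(1-2t)$, $\alpha=\alpha_0(\mathbf r)=1$, and $\xi=b_\alpha=\frac14$. Here $\phi=F$ and $g$ is affine, so the triangle estimate in (2.6) is an equality. We get $x_n=t_n$ and $|x_n-x^*|=2^{1-n}\xi$.

**6. Conclusion.** The Li–Ng theorem follows from the area comparison (2.6), the description of the subproblem in Lemma 3.2, and the recursion $\theta_n\le\theta_{n-1}^2$. The proof uses no derivative of $\phi$ beyond the first. For this reason $L$ only has to be positive and increasing, while the other hypotheses and all the conclusions of the theorem are unchanged.
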